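\documentclass[12pt]{article}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{An averaging proof for changepoint penalty search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
{\bf Abstract}
\end{center}

A segmentation found by minimising a penalised cost depends on the penalty, so
it is useful to know the solution throughout an interval of penalties. Haynes,
Eckley and Fearnhead showed that their CROPS algorithm obtains this by solving
at most $\max\{2,D+1\}$ penalised problems, where $D$ is the difference between
the numbers of changepoints at the two ends of the interval. We give a simpler
proof. List each penalty at which the number of changepoints falls, once for
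every changepoint lost. Each new penalty tried by CROPS is then the arithmetic
mean of a block of this list. The stopping rule becomes the fact that a list
with no entry above its mean is constant, and the bound becomes the fact that a
row of $D$ numbers has $D-1$ gaps.

\section{Introduction}

Many data sequences are well described as a succession of homogeneous segments,
and changepoint analysis seeks the boundaries between them. For data
$y_1,\ldots,y_n$, a segmentation with $m$ changepoints is a choice of integers
$0=\tau_0<\tau_1<\cdots<\tau_{m+1}=n$. Suppose that a real-valued cost
$\mathcal{C}$ measures the lack of fit of each segment. The {\em constrained
problem} fixes $m$ and asks for
\begin{equation}\label{eq:con}
Q_m=\min_{\tau_1,\ldots,\tau_m}\ \sum_{i=1}^{m+1}
\mathcal{C}(y_{(\tau_{i-1}+1):\tau_i}).
\end{equation}
The {\em penalised problem} leaves $m$ free and charges $\beta$ per segment. Its
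optimal value is
\begin{equation}\label{eq:pen}
\min_m P_m(\beta),\qquad\text{where}\quad P_m(\beta)=Q_m+(m+1)\beta .
\end{equation}
We write $m(\beta)$ for the smallest $m$ that attains this minimum.

A suitable value of $\beta$ is rarely known in advance. For this reason
\citet{HEF} introduced CROPS (Changepoints for a Range of PenaltieS), which
solves the penalised problem for all $\beta\in[\beta_{min},\beta_{max}]$ by
running a solver at a few penalties. Their main result is that two runs suffice
if $m(\beta_{min})=m(\beta_{max})$, and that
$m(\beta_{min})-m(\beta_{max})+1$ runs suffice otherwise. This is their
Theorem~3.2. It rests on their Theorem~3.1, which says when an interval of
penalties needs no further search.

The contribution of this article is a simpler proof of both theorems, for the
same algorithm and with the same bounds. We show that CROPS is repeatedly
splitting a fixed list of numbers at the mean. Once this is seen, no further
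comparison of penalised costs is needed. The proof uses no earlier result.

Section~\ref{sec:back} reviews the existing arguments and the ideas that we
borrow. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:disc}
compares it with its predecessors.

\section{Background}\label{sec:back}

\subsection{Solving for a single penalty}

Dynamic programming solves the constrained problem by Segment Neighbourhood
search \citep{AL}, and the penalised problem by Optimal Partitioning
\citep{Jackson} or its pruned version, PELT \citep{KFE}. The choice of solver
plays no part below. By a {\em run} at $\beta$ we mean a call that returns an
optimal segmentation with $m(\beta)$ changepoints, together with its unpenalised
cost $Q_{m(\beta)}$. Thus ties go to the segmentation with fewest changepoints,
which is the convention in both the algorithm and the proof of \citet{HEF}.

The segmentation returned at $\beta$ is also optimal at every $\beta'$ with
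$m(\beta')=m(\beta)$, since its penalised cost there is $P_{m(\beta')}(\beta')$.
As in that paper, finding all optimal segmentations over a range therefore means
finding one for each value that $m(\beta)$ takes on the range.

\subsection{Searching over penalties}\label{sec:known}

Given runs at two penalties, CROPS next tries the penalty at which the two
corresponding lines $P_m$ cross. \citet{HEF} justify its stopping rule in three
cases, the last by deriving a contradiction from an intermediate line that beats
the two known ones. They then bound the number of runs by strong induction on a
worst-case recurrence.

Searching at the crossing of two lines is an older idea. It is the method of
\citet{ES} in parametric optimisation, and the dichotomic search of \citet{AN}
for problems with two objectives. The standard analysis shows that each new run
either discovers a solution or confirms that two solutions are neighbours. This
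gives $2k-1$ runs when there are $k\geq2$ solutions to find; see
\citet[Section~5]{BEMM}, and \citet[Proposition~5.11]{MP} for a recent use of
the argument. The CROPS bound can be deduced by omitting the confirmations for
neighbours that differ by one changepoint, and charging the remaining runs to
the differences between neighbours. This is the shortest earlier route that we
know.

\subsection{Splitting at the mean}

The ingredients of our proof are familiar in other settings. The penalties at
which $m(\beta)$ jumps are, up to sign, the slopes of the lower convex hull of
the points $(m,Q_m)$; \citet{Lavielle} and \citet{HV} compute them when all the
$Q_m$ are known. Recursive splitting at a mean appears in the decomposition
algorithm of \citet{Fujishige}, in the Meansort variant of Quicksort
\citep{Motzkin}, and in partitioning algorithms for isotonic regression
\citep[see][and references therein]{LRS}. Our count of gaps is the folklore
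argument for the number of breaks needed to divide a bar of chocolate. What we
add is the reduction of CROPS to such a splitting, which we have not seen
elsewhere.

\section{Analysis over a range of penalties}\label{sec:main}

\subsection{Link between penalties and costs}

As the penalty increases, changepoints are lost and the unpenalised cost changes.
The one fact that we need is that each changepoint lost at penalty $\lambda$
adds exactly $\lambda$ to this cost.

\begin{lemma}\label{lem}
There is a finite list of real numbers, called thresholds and possibly repeated,
such that for all $\beta_0\leq\beta_1$,
\begin{align*}
m(\beta_0)-m(\beta_1)&=\text{the number of thresholds in }(\beta_0,\beta_1],\\
Q_{m(\beta_1)}-Q_{m(\beta_0)}&=\text{the sum of the thresholds in }(\beta_0,\beta_1].
\end{align*}
\end{lemma}

\begin{proof}
The finitely many lines $P_m$ have distinct slopes. So there are finitely many
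points $\lambda$ at which several of them tie for lowest, and $m(\beta)$ changes
only at these points. Let $P_j$ be the steepest and $P_k$ the flattest of the
lowest lines at such a $\lambda$. Then $m(\beta)=j$ just below $\lambda$, and
$m(\beta)=k$ at and just above $\lambda$. The tie $P_j(\lambda)=P_k(\lambda)$
reads
\[
Q_k-Q_j=(j-k)\lambda .
\]
Enter $\lambda$ in the list $j-k$ times. Adding up the jumps of $m(\beta)$ and
of $Q_{m(\beta)}$ over $(\beta_0,\beta_1]$ gives the two identities.
\end{proof}

Suppose that $m(\beta_0)>m(\beta_1)$. The lines $P_{m(\beta_0)}$ and
$P_{m(\beta_1)}$ cross at a point $\beta_{int}$ which, by the lemma, is
\begin{equation}\label{eq:mean}
\beta_{int}=\frac{Q_{m(\beta_1)}-Q_{m(\beta_0)}}{m(\beta_0)-m(\beta_1)}
=\text{the mean of the thresholds in }(\beta_0,\beta_1].
\end{equation}
In particular $\beta_{int}\in(\beta_0,\beta_1]$, and
$m(\beta_{int})-m(\beta_1)$ counts how many of these thresholds exceed their
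mean. A list has no entry above its mean precisely when it is constant, so
\begin{equation}\label{eq:test}
m(\beta_{int})=m(\beta_1)\iff
\text{the thresholds in $(\beta_0,\beta_1]$ are all equal.}
\end{equation}

\subsection{Theoretical Results}

The stopping rule can now be read off.

\begin{theorem}[Theorem 3.1 of \citealp{HEF}]\label{th:stop}
Let $\beta_0<\beta_1$, and put $m_0=m(\beta_0)$ and $m_1=m(\beta_1)$.
\begin{itemize}
\item[(1)] When $m_0=m_1$, the function $m(\beta)$ is constant on
$[\beta_0,\beta_1]$.
\item[(2)] When $m_0=m_1+1$, it equals $m_0$ on $[\beta_0,\beta_{int})$ and
$m_1$ on $[\beta_{int},\beta_1]$.
\item[(3)] When $m_0>m_1+1$ and $m(\beta_{int})=m_1$, the conclusion of (2)
again holds.
\end{itemize}
\end{theorem}

\begin{proof}
In (1) there are no thresholds in $(\beta_0,\beta_1]$, so $m(\beta)$ does not
fall. In (2) there is exactly one, and in (3) they are all equal by
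(\ref{eq:test}). Either way they coincide with their mean, so the whole fall
from $m_0$ to $m_1$ occurs on reaching $\beta_{int}$.
\end{proof}

\subsection{The CROPS algorithm}

Algorithm~\ref{alg} is the algorithm of \citet{HEF}. It uses only the endpoints
of its intervals, so we are free to write them as half-open. We say that an
interval is {\em discarded} if it is removed and nothing is put in its place.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}
\caption{CROPS}\label{alg}
\Input{The data, a solver, and penalties $\beta_{min}<\beta_{max}$.}
\Output{The segmentations returned by all the runs.}
\BlankLine
Run the solver at $\beta_{min}$ and at $\beta_{max}$\;
Make $(\beta_{min},\beta_{max}]$ the only pending interval\;
\While{some interval is pending}{
  Remove any pending interval $(\beta_0,\beta_1]$\;
  \If{$m(\beta_0)-m(\beta_1)\geq2$}{
    Run the solver at
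    $\beta_{int}=(Q_{m(\beta_1)}-Q_{m(\beta_0)})/(m(\beta_0)-m(\beta_1))$\;
    \If{$m(\beta_{int})\neq m(\beta_1)$}{
      Make $(\beta_0,\beta_{int}]$ and $(\beta_{int},\beta_1]$ pending\;
    }
  }
}
\end{algorithm}

\paragraph{Example} Take $(Q_0,\ldots,Q_5)=(15,7,6,4,1,0)$ and the range
$[1/2,10]$. Then $m(\beta)$ falls from 5 to 4 at $\beta=1$, to 1 at $\beta=2$,
and to 0 at $\beta=8$, so the thresholds are $1,2,2,2,8$. After its two initial
runs, CROPS acts on them as follows, each arrow being a run at the mean of a
bracketed block:
\[
(1,2,2,2,8)\ \xrightarrow{\ 3\ }\ (1,2,2,2)\,(8)
\ \xrightarrow{\ 7/4\ }\ (1)\,(2,2,2)\,(8).
\]
A last run, at $\beta=2$, shows that the middle block is constant. The two
single entries need no run.

\subsection{Computational Cost}

We now prove the main result.

\begin{theorem}[Theorem 3.2 of \citealp{HEF}]\label{th:cost}
Let $D=m(\beta_{min})-m(\beta_{max})$. In whatever order the intervals are
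processed, CROPS stops, and for every $\beta\in[\beta_{min},\beta_{max}]$ its
output contains an optimal segmentation with $m(\beta)$ changepoints. It makes
\begin{itemize}
\item[(1)] two runs if $D=0$;
\item[(2)] at most $D+1$ runs if $D\geq1$.
\end{itemize}
\end{theorem}

\begin{proof}
If $D=0$ then $m(\beta)$ is constant on the range and only the two initial runs
are made. Otherwise write the $D$ thresholds in $(\beta_{min},\beta_{max}]$ in a
sorted row, with $D-1$ gaps between neighbouring entries. The pending intervals
hold disjoint blocks of this row. Call a gap {\em open} if it lies inside one of
these blocks.

Each run after the first two is made on a block of at least two entries. By
(\ref{eq:mean}) and (\ref{eq:test}), the block is discarded if it is constant,
and is otherwise cut at its mean into two non-empty blocks. Either way a gap
closes, and no gap ever reopens. Hence there are at most $2+(D-1)$ runs. Each
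run creates at most two intervals, so the algorithm stops.

At that point the discarded intervals partition $(\beta_{min},\beta_{max}]$.
Each holds a constant block, so on it $m(\beta)$ takes no values other than
those at its two endpoints. The solver has been run at both.
\end{proof}

\section{Discussion}\label{sec:disc}

The arguments of Section~\ref{sec:known} are elementary too, and the gain here
is that fewer things have to be proved. Those arguments need to know that the
crossing point lies in the current interval, that a run there which finds
nothing new rules out any missing solution, and that any other run returns a
number of changepoints strictly between the two known ones. By (\ref{eq:mean}),
all three say that the mean of a list lies between its extremes, strictly so
unless the list is constant. Repeating each threshold also lets every later run
be paid for in the same way, by one gap. This replaces the worst-case recurrence
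of \citet{HEF}, and the separate tallies of discoveries and confirmations in the
classical analysis. The price is Lemma~\ref{lem}. Its proof is the check that
$m(\beta)$ is a non-increasing step function, a fact on which the earlier
arguments also rely, together with one equation.

The proof also shows when the bound is attained. Suppose that the $D\geq1$
thresholds in the range take $s$ distinct values, of which $r$ are repeated. The
discarded blocks are the $s$ groups of equal thresholds. Separating them takes
$s-1$ runs, and $r$ of them need one more run each, so CROPS makes exactly
$s+r+1$ runs. This equals $D+1$ if and only if $m(\beta)$ never falls by more
than two at a single penalty in $(\beta_{min},\beta_{max}]$.

Finally, we used nothing about the $Q_m$ except that they are finitely many real
numbers indexed by non-negative integers. The proof is therefore unchanged under
restrictions such as a minimum segment length, and for other model selection
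problems in which a linear penalty is charged on an integer model size.

\end{document}
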